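\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\brho}{\bm{\rho}_0}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\tg}{\tilde{\gamma}}

\title{A Short Proof and a Correction of the\\ Generalized Policy Performance Difference Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning needs bounds on how far return and cost can move in one policy update. The main theorem of \citet{yang2022a}, on which their CUP algorithm is built, is such a bound with a trace parameter $\lambda\in[0,1]$. It involves a term $\Delta_t$ that they define twice: in words, as a difference of expected temporal difference errors, and by an importance sampling formula. The two definitions are not equivalent, and we settle the theorem under both.
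\textbf{(i)} Under the first, we prove it in full, with the same constants, from two elementary series identities and H\"older's inequality.
\textbf{(ii)} Under the second, it is false for every $\lambda>0$, already with two states.
\textbf{(iii)} For $\lambda<1$, the second version becomes true when its error term is multiplied by $1/(1-\lambda)$, and no smaller factor suffices.
\end{abstract}

\section{Introduction}

In safe reinforcement learning (RL), an agent maximizes its return while keeping an expected cost below a limit \citep{altman1999constrained}. A candidate policy has to be judged from data collected by the current one. Many algorithms therefore optimize a surrogate function and rely on a bound for its error \citep{kakade2002,schulman2015,achiam2017}.

\citet[Theorem 1]{yang2022a} state a bound of this kind that carries the parameter $\lambda$ of the generalized advantage estimator (GAE) \citep{schulman2016}. It is also Theorem 1 of the conference version \citep{yang2022b}. Their argument fills two appendices. It introduces a $\lambda$-Bellman operator, unrolls its fixed point equation to obtain a $\lambda$-return form of the objective, adds a flow equation paired with a test function, and expands the result over states and actions to recover temporal difference (TD) errors. It ends with H\"older's inequality and a change of measure. That change of measure is invalid, and it affects the statement as well as the proof.

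\subsection{Our Main Work}

Theorem~\ref{thm:main} is their bound with $\Delta_t$ defined as their text defines it, namely as the difference between the expected TD errors of the two policies. The idea of our proof is to write the TD errors of a function $\varphi$ in terms of the single vector $V_\pi-\varphi$. Rewards then drop out of the calculation, and the weighted sum of TD errors telescopes against the state distribution. Appendix~\ref{app:main} is the whole proof. It needs no $\lambda$-Bellman operator, $\lambda$-return, matrix inverse or auxiliary lemma.

We do not prove the bound with their displayed formula for $\Delta_t$, because that statement is false. Proposition~\ref{prop:onestep} gives a counterexample and the optimal correction of the constant. Propositions~\ref{prop:tv} and~\ref{prop:cup} record what follows for GAE and for CUP. None of the three propositions is used to prove Theorem~\ref{thm:main}.

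\section{Preliminaries}

We work in a Markov decision process (MDP) with finite state and action sets $\calS$ and $\calA$, transition probabilities $\mathbb{P}(s'|s,a)$, rewards $r(s'|s,a)$, initial distribution $\brho$ and discount $\gamma\in(0,1)$. Distributions on $\calS$ are row vectors and functions on $\calS$ are column vectors, so their product is an expectation.

A stationary policy $\pi$ has a state transition matrix $\bP_\pi$, a vector $\br_\pi$ of expected one-step rewards, and a value function $V_\pi=\sum_{t\ge0}\gamma^t\bP_\pi^t\br_\pi$. The value function satisfies the Bellman equation
\begin{equation}\label{eq:bellman}
\br_\pi=(\bI-\gamma\bP_\pi)V_\pi .
\end{equation}
The objective is $J(\pi)=\brho V_\pi$, and the discounted state distribution is $\bd_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\brho\bP_\pi^t$. The advantage is $A_\pi(s,a)=\E[r(s'|s,a)+\gamma V_\pi(s')]-V_\pi(s)$, where $s'\sim\mathbb{P}(\cdot|s,a)$.

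For $\varphi:\calS\to\R$, the TD error at time $t$ is
\[
\delta^\varphi_t=r(s_{t+1}|s_t,a_t)+\gamma\varphi(s_{t+1})-\varphi(s_t),
\]
and the GAE is $\sum_{t\ge0}(\gamma\lambda)^t\delta^\varphi_t$. A constrained MDP has in addition a cost $c$ and a limit $b$. A superscript $c$ means that the cost replaces the reward, and $\pi$ is feasible if $J^c(\pi)\le b$.

\section{Generalized Policy Performance Difference Bounds}

\subsection{Some Additional Notations}

Fix $\lambda\in[0,1]$. Following \citet{yang2022a}, put
\begin{equation}\label{eq:defs}
\tg=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad
\bP^{(\lambda)}_\pi=(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda)^t\bP_\pi^{t+1},\qquad
\bd^\lambda_\pi=(1-\tg)\sum_{t\ge0}\brho\big(\tg\bP^{(\lambda)}_\pi\big)^t .
\end{equation}
The matrices $\bP_\pi$ and $\bP_\pi^{(\lambda)}$ are stochastic and $\gamma\lambda,\tg\in[0,\gamma]$, so every series below converges absolutely. We use $0^0=1$.

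For policies $\pi$ and $\pi'$, the expected TD errors and their difference are the vectors\footnote{Our $J$ and $\bdelta_{\pi,t}$ are those used in the appendices of \citet{yang2022a} and in \citet{yang2022b}. The main text of the former has two misprints, corrected in the latter: $J$ is averaged over $\bd_\pi$, and $\bdelta_{\pi,t}$ is averaged under $\pi'$.}
\begin{equation}\label{eq:Delta}
\bdelta_{\pi,t}(s)=\E_\pi[\delta^\varphi_t\mid s_0=s],\qquad
\Delta_t=\bdelta_{\pi,t}-\bdelta_{\pi',t}.
\end{equation}
This is how \citet[Section 3.1]{yang2022a} define $\Delta_t$ in words. The formula that they display for it is a different quantity, which we denote by
\begin{equation}\label{eq:Deltabar}
\bar\Delta_t(s)=\E_{\pi'}\left[\left(\frac{\pi(a_t|s_t)}{\pi'(a_t|s_t)}-1\right)\delta_t^\varphi\;\middle|\;s_0=s\right].
\end{equation}
Wherever such ratios occur, we assume that $\pi(a|s)>0$ implies $\pi'(a|s)>0$.

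\subsection{Main Results}

\begin{theorem}[Generalized Policy Performance Difference]\label{thm:main}
Let $\varphi:\calS\to\R$, the policies $\pi,\pi'$ and $\lambda\in[0,1]$ be arbitrary, and let $p,q\in[1,\infty]$ satisfy $\frac1p+\frac1q=1$. With $\Delta_t$ as in \eqref{eq:Delta}, set
\[
L=\frac1{1-\tg}\sum_{t\ge0}(\gamma\lambda)^t\,\E_{s\sim\bd^\lambda_{\pi'}}[\Delta_t(s)],\qquad
R=\frac1{1-\tg}\sum_{t\ge0}(\gamma\lambda)^t\,\|\bd^\lambda_\pi-\bd^\lambda_{\pi'}\|_p\,\|\bdelta_{\pi,t}\|_q .
\]
Then
\begin{equation}\label{eq:main}
L-R\;\le\;J(\pi)-J(\pi')\;\le\;L+R .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The two sides $L\pm R$ are the quantities that \citet{yang2022a} call $L^{\varphi,\pm}_{p,q}$.

\begin{remark}[Comparison with \citet{yang2022a}]\label{rem:is}
The term $L$ is still an expectation over trajectories of $\pi'$. Given $s_0$, the likelihood ratio of $(a_0,s_1,\dots,a_t,s_{t+1})$ under the two policies is the product of the action ratios. Hence
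\begin{equation}\label{eq:is}
\Delta_t(s)=\E_{\pi'}\left[\left(\prod_{i=0}^t\frac{\pi(a_i|s_i)}{\pi'(a_i|s_i)}-1\right)\delta_t^\varphi\;\middle|\;s_0=s\right].
\end{equation}
Step 2 of their Appendix E.1 keeps only the factor $i=t$, which yields \eqref{eq:Deltabar}. That factor corrects the law of $a_t$ given $s_t$, but not the law of $s_t$. Thus $\bar\Delta_0=\Delta_0$, while in general $\bar\Delta_t\ne\Delta_t$ for $t\ge1$.
\end{remark}

The next proposition, proved in Appendix~\ref{app:onestep}, determines what remains true if one keeps \eqref{eq:Deltabar}.

\begin{proposition}[The bound with a single ratio]\label{prop:onestep}
Let $\bar L$ be $L$ with $\bar\Delta_t$ in place of $\Delta_t$. Then $\bar L$ does not depend on $\lambda$, and
\begin{equation}\label{eq:sharp}
(1-\lambda)\,\big|J(\pi)-J(\pi')-\bar L\big|\le R .
\end{equation}
For all $\gamma,\lambda,p,q$, there is an example with two states, two actions and strictly positive policies in which $J(\pi)-J(\pi')\ne\bar L$ and \eqref{eq:sharp} is an equality. In particular, \eqref{eq:main} with $\bar L$ in place of $L$ is valid in general if and only if $\lambda=0$.
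\end{proposition}

Taking $\varphi=V_{\pi'}$ and $(p,q)=(1,\infty)$ in Theorem~\ref{thm:main} gives a bound in terms of GAE, proved in Appendix~\ref{app:tv}. Write $D_{\mathrm{TV}}[s]=\frac12\sum_a|\pi(a|s)-\pi'(a|s)|$.

\begin{proposition}[The bound with GAE]\label{prop:tv}
Let $\varphi=V_{\pi'}$ and $\epsilon=\max_s|\E_{a\sim\pi(\cdot|s)}A_{\pi'}(s,a)|$. Then
\[
\Bigg|J(\pi)-J(\pi')-\frac1{1-\tg}\,\E_{s\sim\bd^\lambda_{\pi'}}\E_\pi\bigg[\sum_{t\ge0}(\gamma\lambda)^t\delta^\varphi_t\;\bigg|\;s_0=s\bigg]\Bigg|
\le\frac{2\tg\epsilon}{(1-\gamma)^2}\,\E_{s\sim\bd_{\pi'}}D_{\mathrm{TV}}[s].
\]
The same holds with the cost in place of the reward.
\end{proposition}

\begin{remark}[Comparison with \citet{achiam2017}]
At $\lambda=0$ we recover their Corollaries 1 and 2. For $\lambda>0$, the factor $\gamma$ in the numerator of their penalty becomes $\tg<\gamma$. In exchange, the GAE must be taken along trajectories of the new policy $\pi$, or reweighted with the products in \eqref{eq:is}.
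\end{remark}

\section{Consequence for the CUP Update}\label{sec:cup}

CUP takes the GAE along trajectories of the current policy $\pi_k$. With $\varphi=V_{\pi_k}$, all TD errors after the first have mean zero, so the mean of the GAE given $(s_0,a_0)=(s,a)$ is $A_{\pi_k}(s,a)$. Let
\[
G(\pi)=\E_{s\sim\bd^\lambda_{\pi_k},\,a\sim\pi(\cdot|s)}A_{\pi_k}(s,a),\qquad
K(\pi',\pi)=\E_{s\sim\bd^\lambda_{\pi_k}}\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).
\]
With exact expectations and coefficients $\alpha,\beta>0$, the update is as follows.

\textbf{Step 1: Performance Improvement.} Choose $\pi_{k+1/2}$ to maximize $G(\pi)-\alpha\sqrt{K(\pi_k,\pi)}$.

\textbf{Step 2: Projection.} Choose $\pi_{k+1}$ to minimize $K(\pi_{k+1/2},\pi)$ subject to
\begin{equation}\label{eq:constraint}
J^c(\pi_k)+\frac{G^c(\pi)}{1-\tg}+\beta\sqrt{K(\pi_k,\pi)}\le b .
\end{equation}

From their bounds, \citet[Theorem 2]{yang2022a} infer that
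\begin{equation}\label{eq:claimed}
J^c(\pi_{k+1})\le b+\frac{\gamma(1-\lambda)\beta\sqrt{2K(\pi_k,\pi_{k+1/2})}\;\epsilon^C}{(1-\gamma)\,\big|1-2\gamma\lambda|\calS||\calA|\big|},
\end{equation}
where $\epsilon^C$ is at most the largest absolute cost TD error of $V^c_{\pi_k}$. They state no explicit condition on $\alpha$ and $\beta$. In that generality the guarantee fails, as we prove in Appendix~\ref{app:cup}.

\begin{proposition}\label{prop:cup}
For all $\gamma,\lambda\in(0,1)$ and $\alpha,\beta>0$, there are a constrained MDP and a feasible $\pi_k$ for which \eqref{eq:claimed} is false.
\end{proposition}

\section{Related Work}

\textbf{Performance Difference Bounds.}
This line of work starts with \citet{kakade2002} and \citet{schulman2015}. The free function $\varphi$, and the splitting followed by H\"older's inequality in our Step 2, come from \citet{achiam2017} and are also used by \citet{yang2022a}. Identity \eqref{eq:objective} below is due to \citet[Appendix E]{yang2022a}, and the later exposition of \citet{yang2023} presents it after the same unrolling of the $\lambda$-Bellman equation. Our simplification is the direct derivation of this identity. We know of no earlier short proof of the theorem and no earlier report of the error described in Remark~\ref{rem:is}.

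\textbf{TD($\lambda$) and Multi-Step Methods.}
The algebra we use is classical. Passing from $V_\pi$ to $V_\pi-\varphi$ is potential-based shaping \citep{ng1999}. Identity \eqref{eq:shift} is familiar from the analysis of TD($\lambda$) \citep{tsitsiklis1997,sutton2016}. The objects in \eqref{eq:defs} appear, with $\kappa$ in place of $\lambda$, in \citet{efroni2018}. We also recall from that work a resolvent identity equivalent to \eqref{eq:mixture}, and we claim no novelty for that formula.

\textbf{Importance Sampling.}
The products in \eqref{eq:is} are the per-decision weights of \citet{precup2000}. \citet{tomczak2019} explain that keeping only the last ratio gives the usual biased surrogate, and they study objectives between the two extremes.

\section{Conclusion}

With $\Delta_t$ defined as a difference of expected TD errors, the generalized performance difference bound follows from the Bellman equation in a few lines. With the single-ratio formula it fails for every $\lambda>0$: the surrogate no longer depends on $\lambda$, and in the worst case the stated error term is only $1-\lambda$ times the true error. These results concern the analysis of CUP and say nothing about its measured performance.

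\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Step 1: Sum the TD errors of one policy.}
By the Markov property and \eqref{eq:bellman},
\begin{equation}\label{eq:td}
\bdelta_{\pi,t}=\bP_\pi^t(\br_\pi+\gamma\bP_\pi\varphi-\varphi)=\bP_\pi^t(\bI-\gamma\bP_\pi)(V_\pi-\varphi).
\end{equation}
Collecting equal powers of $\bP_\pi$ gives
\begin{equation}\label{eq:shift}
\sum_{t\ge0}(\gamma\lambda)^t\bP_\pi^t(\bI-\gamma\bP_\pi)
=\bI-\gamma(1-\lambda)\sum_{t\ge0}(\gamma\lambda)^t\bP_\pi^{t+1}
=\bI-\tg\bP^{(\lambda)}_\pi .
\end{equation}
Multiplied by this matrix, the series defining $\bd^\lambda_\pi$ telescopes: $\bd^\lambda_\pi(\bI-\tg\bP^{(\lambda)}_\pi)=(1-\tg)\brho$. Therefore
\begin{equation}\label{eq:objective}
\frac1{1-\tg}\sum_{t\ge0}(\gamma\lambda)^t\,\bd^\lambda_\pi\bdelta_{\pi,t}=\brho(V_\pi-\varphi)=J(\pi)-\brho\varphi .
\end{equation}

\textbf{Step 2: Compare the two policies.}
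Subtracting \eqref{eq:objective} for $\pi'$ from \eqref{eq:objective} for $\pi$ yields
\[
J(\pi)-J(\pi')=\frac1{1-\tg}\sum_{t\ge0}(\gamma\lambda)^t\Big[\bd^\lambda_{\pi'}\Delta_t+(\bd^\lambda_\pi-\bd^\lambda_{\pi'})\bdelta_{\pi,t}\Big].
\]
The first terms in the brackets contribute $L$. By H\"older's inequality, the second terms contribute at most $R$ in absolute value. \qed

\section{Proof of Proposition \ref{prop:onestep}}\label{app:onestep}

Write $\bu_\pi=\bdelta_{\pi,0}$ and $\bmu_\pi=\brho(\bI-\gamma\bP_\pi)^{-1}=\bd_\pi/(1-\gamma)$.

\textbf{Step 1: Express $\bar L$ and $R$ through $\bmu$.}
Multiply \eqref{eq:shift} by $\bd^\lambda_\pi/(1-\tg)$ on the left and by $(\bI-\gamma\bP_\pi)^{-1}$ on the right. This gives the first identity below. The second follows from it, because $\gamma\bmu_\pi\bP_\pi=\bmu_\pi-\brho$:
\begin{equation}\label{eq:mixture}
\frac{\bd^\lambda_\pi}{1-\tg}\sum_{t\ge0}(\gamma\lambda\bP_\pi)^t=\bmu_\pi,\qquad
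\frac{\bd^\lambda_\pi}{1-\tg}=\bmu_\pi(\bI-\gamma\lambda\bP_\pi)=\lambda\brho+(1-\lambda)\bmu_\pi .
\end{equation}
Conditioning on $s_t$ in \eqref{eq:Deltabar} shows that $\bar\Delta_t=\bP_{\pi'}^t(\bu_\pi-\bu_{\pi'})$. Hence \eqref{eq:mixture} implies
\begin{equation}\label{eq:LR}
\bar L=\bmu_{\pi'}(\bu_\pi-\bu_{\pi'}),\qquad
R=(1-\lambda)\,\|\bmu_\pi-\bmu_{\pi'}\|_p\sum_{t\ge0}(\gamma\lambda)^t\|\bP_\pi^t\bu_\pi\|_q .
\end{equation}
In particular, $\bar L$ does not depend on $\lambda$.

\textbf{Step 2: Prove the inequality.}
By \eqref{eq:td} with $t=0$, we have $\bmu_\pi\bu_\pi=J(\pi)-\brho\varphi$, and likewise for $\pi'$. Thus
\begin{equation}\label{eq:exact}
J(\pi)-J(\pi')-\bar L=(\bmu_\pi-\bmu_{\pi'})\bu_\pi .
\end{equation}
H\"older's inequality and the term $t=0$ of $R$ in \eqref{eq:LR} give \eqref{eq:sharp}.

\textbf{Step 3: Attain equality.}
Let $\calS=\calA=\{+1,-1\}$, with $\brho$ uniform, and let the next state equal the action. Take $r(s'|s,a)=s$ and $\varphi=0$. In both states, $\pi$ plays $+1$ with probability $\frac12$ and $\pi'$ plays $+1$ with probability $\frac14$. With $h=\frac{\gamma}{2(1-\gamma)}$, we have
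\[
\bu_\pi=\bu_{\pi'}=(1,-1)^\top,\qquad \bP_\pi\bu_\pi=\mathbf{0},\qquad \bmu_\pi-\bmu_{\pi'}=\tfrac h2\,(1,-1).
\]
By \eqref{eq:LR} and \eqref{eq:exact},
\[
\bar L=0,\qquad J(\pi)-J(\pi')=h,\qquad R=(1-\lambda)\,\tfrac h2\,2^{1/p}\,2^{1/q}=(1-\lambda)h .
\]
So \eqref{eq:sharp} is an equality. The upper bound $J(\pi)-J(\pi')\le\bar L+R$ reads $h\le(1-\lambda)h$, which is false for $\lambda>0$. Replacing $r$ by $-r$ violates the lower bound. \qed

\begin{remark}
The failure does not depend on the policy under which $\bdelta_{\pi,t}$ is averaged in $R$. In the example $|\delta^\varphi_t|=1$ always, so either choice gives $R\le\frac{1-\lambda}{1-\gamma\lambda}h<h$ for $\lambda>0$. Nor does it help to require $\varphi=V_{\pi'}$. With the reward $s(1+2a)$ we have $V_{\pi'}=0=\varphi$, while $\bu_\pi$, $R$ and the right side of \eqref{eq:exact} are unchanged.
\end{remark}

\section{Proof of Proposition \ref{prop:tv}}\label{app:tv}

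For $\varphi=V_{\pi'}$, equation \eqref{eq:td} gives $\bdelta_{\pi',t}=\mathbf{0}$, so the GAE term in the statement is $L$. It remains to bound $R$ for $(p,q)=(1,\infty)$. We have $\|\bP_\pi^t\bu_\pi\|_\infty\le\|\bu_\pi\|_\infty=\epsilon$. As in \citet{achiam2017}, the equations $\bmu_\pi(\bI-\gamma\bP_\pi)=\brho=\bmu_{\pi'}(\bI-\gamma\bP_{\pi'})$ give
\[
\bmu_\pi-\bmu_{\pi'}=\gamma\bmu_{\pi'}(\bP_\pi-\bP_{\pi'})(\bI-\gamma\bP_\pi)^{-1}.
\]
Row $s$ of $\bP_\pi-\bP_{\pi'}$ has $\ell_1$-norm at most $2D_{\mathrm{TV}}[s]$, and each row of $(\bI-\gamma\bP_\pi)^{-1}$ has $\ell_1$-norm $1/(1-\gamma)$. By \eqref{eq:LR},
\[
R\le(1-\lambda)\cdot\frac{2\gamma\,\E_{s\sim\bd_{\pi'}}D_{\mathrm{TV}}[s]}{(1-\gamma)^2}\cdot\frac{\epsilon}{1-\gamma\lambda}
=\frac{2\tg\epsilon}{(1-\gamma)^2}\,\E_{s\sim\bd_{\pi'}}D_{\mathrm{TV}}[s].
\]
Theorem~\ref{thm:main} now gives the claim. The reward was arbitrary, so it also holds for the cost. \qed

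\section{Proof of Proposition \ref{prop:cup}}\label{app:cup}

\textbf{Step 1: Construct the example.}
Let $\calS=\calA=\{0,1\}$. The process starts at $0$, and every transition leads to $1$. Reward and cost both equal $Msa$, where $M>0$ will be large. Describe a policy by $(y,x)=(\pi(1|0),\pi(1|1))$, and put
\[
\pi_k=(\tfrac12,\tfrac12),\qquad H=\frac{\gamma M}{1-\gamma},\qquad b=H\Big(\frac34-\frac\lambda8\Big).
\]
Then $J^c(\pi)=Hx$, so $\pi_k$ is feasible. By \eqref{eq:mixture}, $\bd^\lambda_{\pi_k}=(1-\tg,\tg)$. Since $A_{\pi_k}(s,a)=Ms(a-\frac12)$, we get
\[
G(\pi)=G^c(\pi)=\tg M(x-\tfrac12),\qquad \frac{G^c(\pi)}{1-\tg}=(1-\lambda)H(x-\tfrac12).
\]
The function $K$ does not depend on $M$. It is lower semicontinuous on the compact set of policies, so both steps of the update attain their optima whenever \eqref{eq:constraint} can be met.

\textbf{Step 2: Run the update.}
In the improvement step, a policy with $x\le\frac34$ scores at most $\tg M/4$. The policy $(\frac12,\frac78)$ scores $3\tg M/8$ minus a constant independent of $M$. Moving $y$ away from $\frac12$ only lowers the score. For large $M$, therefore, $\pi_{k+1/2}=(\frac12,x^*)$ with $x^*>\frac34$, and $K(\pi_k,\pi_{k+1/2})$ is finite.

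At the policy $(\frac12,\frac34)$, the left side of \eqref{eq:constraint} is $H(\frac34-\frac\lambda4)$ plus a constant independent of $M$. This is at most $b$ for large $M$. The divergence $\mathrm{KL}(\mathrm{Ber}(x^*)\,\|\,\mathrm{Ber}(x))$ is strictly decreasing in $x$ on $(0,x^*)$, so the projection prefers $(\frac12,\frac34)$ to every policy with $x<\frac34$. Hence
\[
J^c(\pi_{k+1})\ge\tfrac34H=b+\tfrac{\lambda}{8}H .
\]

\textbf{Step 3: Enlarge the state space.}
Fix such an $M$, and add unreachable absorbing states with zero reward and cost. They have zero weight in both steps and zero TD error. Thus the violation is still at least $\lambda H/8$, the value $K(\pi_k,\pi_{k+1/2})$ is unchanged, and $\epsilon^C\le M/2$. The fraction in \eqref{eq:claimed} tends to $0$ as $|\calS|\to\infty$, so \eqref{eq:claimed} fails once enough states are added. \qed

\end{document}
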